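\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\BR}{\underline{\mathrm{R}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MM}{MM}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Time--Separation Tradeoff for Clustering\\ Two Arbitrary Gaussian Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many arithmetic operations it takes to cluster $n$ points from a mixture of two arbitrary Gaussians in $\R^p$. Separation is measured by the Bhattacharyya distance $B$, which governs the Bayes error. For polynomial sample sizes $n\ge p^{17/8}$, any fixed error below $1/2$, and $B$ above a constant, the answer is, up to a factor $p^{o(1)}$, $np$ plus the cost of multiplying an $(n/B)\times p$ matrix by a $p\times p$ matrix. The lower bound holds for every randomized algorithm built from $+,-,\times,\div,\sqrt{\ }$ and comparisons, even one that is told the parameters. The matching algorithm takes $O(np)$ operations when $n=p^a$, $a>17/8$, and $B\gtrsim p^{1/8}$, with no condition on the means or covariances. A rule that labels points one at a time with error $e$ needs $\Theta(p^2\ln(1/e)/B)$ operations per point, so it runs in linear time only when $B\gtrsim p$. The lower bounds come from converting a bound on arithmetic operations into a bound on Kullback--Leibler divergence.
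\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent points in $\R^p$, each drawn from $\Nc(m_1,\Sigma_1)$ with probability $w_1$ and from $\Nc(m_2,\Sigma_2)$ otherwise. To cluster them is to recover most of the hidden labels. Reading the points takes $np$ operations. We ask when that many operations suffice, and how many are needed when they do not.

Kushnir, Jalali and Saniee \cite{KJS} posed the question of linear time clustering for two arbitrary Gaussians, and studied the tradeoff between running time and accuracy. By scanning random 1-dimensional projections, they obtained time $o(\ln p)\,O(np)$ when the means are about $\sqrt p$ standard deviations apart. Diakonikolas et al.\ \cite{DKKLT} later reached almost linear time at a much smaller distance between the means. However, two Gaussians can be easy to tell apart although their means are close or equal. For such pairs the known guarantees are polynomial running times \cite{BV,KMV,HP,DDW}. Table~\ref{tab} gives a summary.

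On the other side, the known computational lower bounds for Gaussian mixtures are conditional, or concern restricted methods such as statistical queries and low-degree polynomials \cite{DKS,DDW,EGV}. They are designed to separate polynomial from superpolynomial time. We know of no earlier superlinear lower bound on the arithmetic needed to label points from two Gaussians.

\begin{table}[t]\footnotesize\centering
\begin{tabular}{|p{17mm}|p{30mm}|p{47mm}|p{48mm}|}
\hline
Work & Covariances & Separation & Running time\\\hline
\cite{KJS} & arbitrary & $\|m_1-m_2\|\gtrsim\sqrt p\,\max_i\|\Sigma_i\|^{1/2}$ & $o(\ln p)\,O(np)$\\\hline
\cite{DKKLT} & $\Sigma_i\preceq\sigma^2I$ & $\|m_1-m_2\|\gtrsim\sigma$, up to logarithms & almost linear\\\hline
\cite{BV} & arbitrary & by a hyperplane & polynomial\\\hline
\cite{DDW} & equal, unknown & Mahalanobis & polynomial, for $n=\tilde\Omega(p^2)$\\\hline
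\cite{KMV,HP} & arbitrary & statistical & polynomial\\\hline
This paper & arbitrary & Bhattacharyya distance $B\gtrsim1$ & $np+\MM(n/B,p,p)$ for $n\ge p^{17/8}$; necessary and sufficient up to $p^{o(1)}$\\\hline
\end{tabular}
\caption{Clustering two Gaussians. $\MM$ is the cost of matrix multiplication.}
\label{tab}
\end{table}

We find the exact exponent of the tradeoff. If $n=p^a$ with $a\ge17/8$, and $B$ is a large constant times $p^b$ with $0\le b\le1$, then clustering takes
\begin{equation}\label{eq:headline}
p^{\max\{a+1,\ \omega(a-b,1,1)\}+o(1)}
\end{equation}
operations, where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication. At bounded separation, labeling $51\%$ of the points correctly is therefore as hard as multiplying the whole data matrix by a $p\times p$ matrix exactly. With known parameters we find the exponent for every $a\ge0$, and for a single point we find the cost up to a constant factor.

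Recent upper bounds on $\omega$ \cite{OAI1,Uzn} make our algorithm run in $O(np)$ time for $a>17/8$ and $b>b^*(a)=(a-\sqrt{a^2-1})/2$. Matching lower bounds on $\omega$ have been announced \cite{OAI2,tight}. If they are correct, $b^*(a)$ is the exact threshold for linear time. Our three theorems do not depend on these announcements.

The lower bound has an algebraic half and a statistical half. We let the covariances degenerate, so that the labels can be seen only after a matrix product has been cancelled. The algebraic half shows that a short computation is then constant on affine subspaces of small codimension. The statistical half shows that these subspaces partition the space without distorting Lebesgue measure. As a result, knowing which subspace contains the data says little about the labels.

The algebraic half uses classical tools: second-order expansion of a computation \cite{Str}, differentiation of a computation \cite{BS}, and degeneration to Borel-fixed subspaces \cite{LM}. The closest earlier results are Lickteig's lower bounds for exact algebraic decision problems \cite{Lic}, and Andrews's theorem that nonzero polynomials vanishing on low-rank matrices are as hard as matrix multiplication \cite{And}. Our task has no identity to test, outputs one bit per point, and may err on nearly half of the points. In the statistical half, the local flatness of the fibers of a gradient map is classical \cite{HN}. Our algorithm adds points with random signs before multiplying, as in diagonal estimation \cite{BKS} and Valiant's search for correlations \cite{Val}. Projecting points to speed up quadratic classifiers is also known \cite{RP}. Our training step uses second-order features, as in \cite{JV}, and Pearson's moment relations \cite{Pea,HP}.

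Section~\ref{sec:bg} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:scope} discusses their scope, and Section~\ref{sec:alg} gives the algorithm. Appendix~\ref{app:sample} analyzes its training step, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Background}\label{sec:bg}

\subsection{Separation}
Covariances are positive definite. Put $\mu=m_2-m_1$, $D=\Sigma_2-\Sigma_1$ and $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$. The Bhattacharyya distance between the component densities $f_1,f_2$, called the \emph{distance} below, is
\begin{equation}\label{eq:B}
B=-\ln\int\sqrt{f_1f_2}
=\frac18\,\mu^T\bar\Sigma^{-1}\mu+\frac12\ln\frac{\det\bar\Sigma}{\sqrt{\det\Sigma_1\det\Sigma_2}} .
\end{equation}
It is affine invariant and additive over independent coordinates. For equal weights, the Bayes error lies between $\frac14\exp(-2B)$ and $\frac12\exp(-B)$. A pair that is $c$-separable in the sense of \cite{KJS} has $B\ge c^2p/4$.

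\subsection{Algorithms}
We use algebraic computation trees \cite{BCS}. A tree is finite. Each internal node either applies one of $+,-,\times,\div,\sqrt{\ }$ to inputs, real constants or earlier values, or branches on the sign of a value. It never divides by zero or takes the root of a negative number. Each leaf carries a labeling in $\{1,2\}^n$. A randomized algorithm chooses a tree measurably from an independent random seed. Its \emph{cost} is the largest number of nodes on a path whose operands depend, directly or through earlier values, on the data $X_1,\dots,X_n$.

A \emph{clustering algorithm} receives only the data. Its error is the expected fraction of wrong labels, after the better of the two permutations of label names.

An \emph{informed algorithm} also receives the weights, means and covariances. Its error is the expected fraction of wrong labels. By the definition of cost, it may compute with the parameters for free. In particular it can simulate, for free, an independent training sample of any size and any training procedure applied to that sample.

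\subsection{Matrix multiplication}
Let $\MM(l,m,k)$ be the cost of multiplying an $l\times m$ matrix by an $m\times k$ matrix, and let $\BR\ip{l,m,k}$ be the complex border rank of this product. Recall that a tuple of bilinear forms has border rank at most $R$ if it is a limit of tuples that each lie in the span of $R$ products of two linear forms, one in each argument. We use the following standard facts \cite{Bini,LR,BCS}. There is a symmetric, nondecreasing, convex and continuous function $\omega$ on $[0,\infty)^3$ with
\begin{equation}\label{eq:omega}
\MM(\lceil p^x\rceil,\lceil p^y\rceil,\lceil p^z\rceil)=p^{\omega(x,y,z)+o(1)},\qquad
\BR\ip{l,m,k}\ge p^{\omega(\log_pl,\log_pm,\log_pk)} .
\end{equation}
Also $\BR\ip{1,m,k}=mk$. For numerical values we use Uzna\'nski's extension \cite{Uzn} (see also \cite{ABZ}) of the bound $\omega(1,1,1)\le9/4$ of \cite{OAI1}:
\begin{equation}\label{eq:uzn}
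\omega(k,1,1)\le k+1+\frac1{4k}\qquad(k\ge1).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Accuracy requires a matrix product}
Any algorithm that beats random guessing must pay for a matrix product. The size of that product is set by the error and the separation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge1$, $p\ge2$, $q=\lfloor p/2\rfloor$, $0<B\le p$ and $0<e<1/2$. Suppose an informed algorithm of cost $L$ has error at most $e$ on every equal-weight mixture of two centered Gaussians at distance $B$. Then there are positive integers $n'\le n$ and $q'\le q$ with
\[
n'q'\ \ge\ \frac{c_0\,np}{B\,(1+\ln\min\{n,q\})}\,\ln\frac1{4e(1-e)}
\qquad\text{and}\qquad
L\ \ge\ \frac16\,\BR\ip{n',q,q'} .
\]
\end{theorem}

\subsection{Labeling one point at a time}
The method of \cite{KJS}, like most methods, outputs a rule $\R^p\to\{1,2\}$ that is then applied to each point. The next theorem gives the cost of evaluating the best such rule on a new point, however it was trained.

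\begin{theorem}\label{thm:point}
Let $0<e\le1/4$ and $2\ln(1/e)\le B\le p$. The least cost of an informed algorithm that labels one point with error at most $e$, for all mixtures at distance at least $B$, is
\[
\Theta\Big(\frac{p^2\ln(1/e)}{B}\Big),
\]
with absolute implied constants.
\end{theorem}

Thus $O(p)$ operations per point suffice for all pairs at distance $B$ exactly when $B\gtrsim p\ln(1/e)$. This is the order of the distance guaranteed by the $\sqrt p$ separation of \cite{KJS}. At bounded distance, evaluating the full quadratic discriminant is optimal up to a constant factor.

\subsection{Labeling all points together}
Fix $e\in(0,1/2)$ and $w_0\in(0,1/2]$. Consider all mixtures with weights at least $w_0$ and distance at least $B$. Let $L_{\rm inf}$ and $L_{\rm cl}$ be the least costs of an informed algorithm and of a clustering algorithm with error at most $e$ on all of them (infinite if there is none). For $a\ge0$ and $0\le b\le1$ define
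\[
\Phi(a,b)=\max\Big\{a+1,\ \min_{\substack{x+y=a+1-b\\ 0\le x\le a,\ 0\le y\le1}}\omega(x,1,y)\Big\}.
\]
If $a\ge1+b$, then $(a-b,1)$ is feasible, and it is a convex combination of $(x,y)$ and $(y,x)$ for every feasible $(x,y)$. Symmetry and convexity then give
\begin{equation}\label{eq:Phi}
\Phi(a,b)=\max\{a+1,\ \omega(a-b,1,1)\}\qquad(a\ge1+b).
\end{equation}

\begin{theorem}\label{thm:exp}
There is $B_0=B_0(e,w_0)$ such that the following hold for fixed $a\ge0$ and $b\in[0,1]$, with $n=\lceil p^a\rceil$, $B=B_0p^b$ and $p\to\infty$.
\begin{enumerate}
\item[(i)] $L_{\rm inf}=p^{\Phi(a,b)+o(1)}$.
\item[(ii)] If $a>0$, then $L_{\rm cl}\ge p^{\Phi(a,b)-o(1)}$.
\item[(iii)] If $a>2$, then $L_{\rm cl}\le O(np)+p^{\omega(a-b,1,1)+o(1)}+p^{\omega(2,1,1)+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exact}
Let $a>2$. If $a\ge2+b$ or $a\ge17/8$, then $L_{\rm cl}$ is given by \eqref{eq:headline}.
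\end{corollary}
\begin{proof}
By \eqref{eq:Phi}, it suffices that $\omega(2,1,1)\le\Phi(a,b)$. In the first case $\omega(2,1,1)\le\omega(a-b,1,1)$. In the second, $\omega(2,1,1)\le25/8\le a+1$ by \eqref{eq:uzn}.
\end{proof}

\begin{corollary}\label{cor:linear}
Let $a>17/8$ and $b>b^*(a)=(a-\sqrt{a^2-1})/2$, which holds whenever $b\ge1/8$. Then $L_{\rm cl}=O(np)$.
\end{corollary}
\begin{proof}
For $b\le1$, the condition $b>b^*(a)$ says that $4b(a-b)>1$. By \eqref{eq:uzn}, both exponents in Theorem~\ref{thm:exp}(iii) are then below $a+1$. The function $b^*$ is decreasing and $b^*(17/8)=1/8$.
\end{proof}

The last corollary is conditional. Its hypothesis has been announced in \cite{OAI2,tight}, and we have not verified those proofs.

\begin{corollary}
Assume that equality holds in \eqref{eq:uzn}. For $a\ge17/8$,
\[
L_{\rm cl}=np\cdot p^{\max\{0,\ \frac1{4(a-b)}-b\}+o(1)} ,
\]
which exceeds $np$ by a power of $p$ exactly when $b<b^*(a)$. For $b=0$ and every $a\ge1$, $L_{\rm cl}\ge np\cdot p^{1/(4a)-o(1)}$.
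\end{corollary}
\begin{proof}
Substitute in Corollary~\ref{cor:exact}, and in Theorem~\ref{thm:exp}(ii) using \eqref{eq:Phi}.
\end{proof}

\section{Generalization and Scope}\label{sec:scope}

The lower bounds pass to every family of distributions that contains the Gaussians. The fast labeling step, Lemma~\ref{lem:pool} below, uses only bounded second moments and the bound $\operatorname{var}(\xi^TQ\xi)=O(\|Q\|_F^2)$ within each component. It therefore holds for other distributions with these properties.

Three limits should be kept in mind. First, the lower bounds concern the worst pair at a given distance. The hard pairs in Theorem~\ref{thm:lower} differ only in their covariances, so there is no conflict with \cite{KJS,DKKLT}.

Second, we count exact real operations, without the floor function or transcendental gates, and the condition numbers of the hard pairs are unbounded. Very large condition numbers are unavoidable in a bound for all trees. If the means, covariances and inverse covariances have norm at most $\kappa$, a tree can extract $O(\ln(p\kappa))$ bits of each entry by comparisons and look up the labels. We make no claim about bit complexity.

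Third, our clustering algorithm needs $a>2$. There is evidence that no robust polynomial time method handles all pairs when $a<2$ \cite{DDW}. The range $2<a<\min\{2+b,17/8\}$ is also left open, because training may dominate the cost there.

\section{Algorithm}\label{sec:alg}

A mixture is in \emph{normal position} if a random point $\xi$ from it satisfies $\|\E\xi\|+\|\E\xi\xi^T-I\|_F=o(1)$. We reach this position by an affine map $\xi=R(X-\hat m)$. In this section and in Appendix~\ref{app:sample}, $m_i,\Sigma_i,\mu,D$ refer to the new coordinates, $p$ is large, and constants depend only on $w_0$ unless we say otherwise. Let $M_i=\Sigma_i+m_im_i^T$. Since $w_1M_1+w_2M_2=\E\xi\xi^T$,
\begin{equation}\label{eq:normal}
\|M_i\|=O(1),\qquad \|M_1-I+w_2D\|_F=O(1),\qquad \|M_2-I-w_1D\|_F=O(1).
\end{equation}
The first lemma says that either one projection separates the clouds or $D$ is large.

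\begin{lemma}\label{lem:slab}
There is $\ell=\ell(e,w_0)\in(0,1)$ such that the following hold in normal position, for $\eta=\ell^2/16$ and every unit vector $v$.
\begin{enumerate}
\item[(i)] If $\Pr(|v^T\xi-t|\le\ell)\ge w_0/3$, then the test $|v^T\xi-t|\le\sqrt\ell$ identifies one of the components with error at most $e/2$.
\item[(ii)] If $v^T\Sigma_iv\le4\eta$ and $t=v^Tm_i$, then the probability in (i) is at least $3w_0/4$, and the test identifies component $i$.
\item[(iii)] If $\Sigma_1,\Sigma_2\succeq\eta I$, then the distance is at most $C_1(1+\|D\|_F^2)$, where $C_1=C_1(e,w_0)$.
\end{enumerate}
\end{lemma}

When $D$ is large, a quadratic form separates the clouds, but evaluating it at every point is too slow. We therefore let $g$ points share one matrix--vector product. Split the points into $\lceil n/g\rceil$ groups of size at most $g$, draw independent uniform signs $\varepsilon_i$, and give a point $i$ in group $\mathcal G$ the score
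\begin{equation}\label{eq:score}
S_i=\varepsilon_i\,\xi_i^TQ\sum_{j\in\mathcal G}\varepsilon_j\xi_j-\tr Q .
\end{equation}

\begin{lemma}\label{lem:pool}
In normal position, let $\|Q\|_F\le1$ and $G=\ip{Q,D}\ne0$. Giving label $2$ to the points with $GS_i>0$, and label $1$ to the rest, has error $O(g/G^2)$. If $R^TQR$ is given as a product of a $p\times p'$ matrix and a $p'\times p$ matrix, all scores can be computed from the original data at cost
\[
O(np)+\MM(\lceil n/g\rceil,p,p')+\MM(\lceil n/g\rceil,p',p).
\]
\end{lemma}

It remains to find $v$ or $Q$ without labels.

\begin{lemma}\label{lem:learn}
Suppose the distance is at least $B$, and $B$ exceeds a constant depending on $e,w_0$. From $O(p^2\ln^2p)$ points, at cost $p^{\omega(2,1,1)+o(1)}$ and with probability $1-o(1)$, one can find a map to normal position together with one of the following:
\begin{itemize}
\item a pair $(v,t)$ satisfying the hypothesis of Lemma~\ref{lem:slab}(i);
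\item a matrix $Q$ with $\|Q\|_F\le1$ and $\ip{Q,D}^2\ge c_1B$, where $c_1=c_1(e,w_0)>0$.
\end{itemize}
\end{lemma}

Algorithm~\ref{alg} combines the three lemmas.

\begin{algorithm}
\KwData{points $X_1,\dots,X_n$, error $e$, weight bound $w_0$, distance bound $B=B_0p^b$}
\KwResult{a label for each point}
Run the procedure of Lemma~\ref{lem:learn} on the first $O(p^2\ln^2p)$ points, and label these arbitrarily\;
\eIf{it returns $(v,t)$}{
label each remaining point by the test $|(R^Tv)^T(X_i-\hat m)-t|\le\sqrt\ell$\;
}{
form the signed sums of the vectors $X_i-\hat m$ over groups of size $g=\lceil p^b\rceil$\;
multiply all the sums by $R^TQR$ in one matrix product\;
label each remaining point by the sign of its score \eqref{eq:score}\;
}
\caption{PoolAndCluster}\label{alg}
\end{algorithm}

\appendices

\section{Sample Complexity}\label{app:sample}

We prove Lemma~\ref{lem:learn}. We use four independent batches of $n_0=\lceil p^2\ln^2p\rceil$ points. Every random statement below holds with probability $1-o(1)$, uniformly over the mixture.

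We use the power method in the following standard form. For a positive semidefinite operator $M$ in dimension $p^{O(1)}$ and a constant $\epsilon>0$, $O_\epsilon(\ln p)$ iterations from a Gaussian start give a unit vector $\theta$ with $\ip{\theta,M\theta}\ge(1-\epsilon)\|M\|$.

\emph{Step 1: normal position.} Center and whiten by the empirical mean and covariance of the first batch. In exactly isotropic coordinates $\E\|X\|^4=O(p^2)$. The empirical first and second moments therefore have mean squared error $O(p^2/n_0)=o(1)$, in Euclidean and Frobenius norm. This gives normal position.

\emph{Step 2: the quadratic form.} Let $\phi(\xi)=(\xi,(\xi\xi^T-I)/\sqrt2)$, a pair consisting of a vector and a symmetric matrix. Let $\Gamma=\E\,\phi\otimes\phi$, and let $\hat\Gamma$ be its empirical version on the second batch. Rudelson's inequality \cite{Rud} and symmetrization give
\[
\E\|\hat\Gamma-\Gamma\|=O\big(\sqrt{\epsilon_0\|\Gamma\|}+\epsilon_0\big),\qquad
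\epsilon_0=\frac{\ln p}{n_0}\,\E\max_{j\le n_0}\|\phi(\xi_j)\|^2 .
\]
The expected maximum is $O(p^2)$, so $\|\hat\Gamma-\Gamma\|=o(1+\|\Gamma\|)$.

Let $\theta=(h,Q)$ be a unit vector. By the Gaussian Poincar\'e inequality and \eqref{eq:normal}, $\ip{\theta,\phi}$ has variance $O(1)$ in each component. Its two means are $-w_2\ip{Q,D}/\sqrt2+O(1)$ and $w_1\ip{Q,D}/\sqrt2+O(1)$. Hence $1+\ip{\theta,\Gamma\theta}\asymp1+\ip{Q,D}^2$. Use the power method to find a unit $\theta=(h,Q)$ with $\lambda:=\ip{\theta,\hat\Gamma\theta}\ge\|\hat\Gamma\|/2$. For this $Q$,
\begin{equation}\label{eq:equiv}
1+\ip{Q,D}^2\asymp1+\lambda\asymp1+\|\Gamma\|\asymp1+\|D\|_F^2 .
\end{equation}

\emph{Step 3: candidate directions.} We build a list of unit vectors, of length bounded in terms of $e$ and $w_0$, such that
\begin{equation}\label{eq:list}
\lambda_{\min}(\Sigma_i)\le\eta\quad\Longrightarrow\quad v^T\Sigma_iv\le4\eta\ \text{ for some $v$ in the list.}
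\end{equation}
Let $K$ be a large constant, depending on $\eta$ and $w_0$.

\emph{Case $\lambda>K$.} By \eqref{eq:equiv} and Lemma~\ref{lem:pool} with $g=1$, the sign of $\xi^TQ\xi-\tr Q$ gives the label, up to permutation, with error $O(1/K)$. For unit $v$ we have $\E(v^T\xi)^4=O(1)$. By Cauchy--Schwarz, the covariances of the two classes defined by this sign are within $O(K^{-1/2})$ of $\Sigma_1,\Sigma_2$ in operator norm. The third batch estimates them to within $o(1)$, as in Step 1. Call the estimates $\hat\Sigma_i$. The power method on $CI-\hat\Sigma_i$, for a large constant $C$, gives a unit $v$ with $v^T\hat\Sigma_iv\le\lambda_{\min}(\hat\Sigma_i)+\eta$. For large $K$ the two vectors so obtained satisfy \eqref{eq:list}.

\emph{Case $\lambda\le K$.} Constants may now depend on $K$, and $\|D\|_F=O(1)$. Put $\bar w=w_1w_2$ and $\vartheta=w_1-w_2$. For a vector $u$ put $\alpha=\mu^Tu$ and $\beta=u^TDu$. Up to a quadratic polynomial in $u$, the cumulant generating function of $\xi$ is $\ln(w_1+w_2\exp(\alpha+\beta/2))$. Expanding it, the third and fourth cumulant tensors satisfy
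\begin{equation}\label{eq:cum}
k_3:=\frac{\kappa_3(u,u,u)}{\bar w}=3\alpha\beta+\vartheta\alpha^3,\qquad
k_4:=\frac{\kappa_4(u,u,u,u)}{\bar w}=3\beta^2+6\vartheta\alpha^2\beta+(1-6\bar w)\alpha^4 .
\end{equation}
Both tensors thus have Frobenius norm $O(1)$. Eliminating $\beta$, with $\vartheta^2=1-4\bar w$, gives
\begin{equation}\label{eq:pearson}
2(1-\bar w)\alpha^6=k_3^2+4\vartheta k_3\alpha^3-3k_4\alpha^2 .
\end{equation}
In normal position $\Gamma-I=\Kc+o(1)$ in operator norm, where
\[
\ip{(h,P),\Kc(h',P')}=\big(\kappa_3(h,P')+\kappa_3(h',P)\big)/\sqrt2+\kappa_4(P,P')/2 .
\]
So $\|\Kc\|_F=O(1)$ and $\|\hat\Gamma-I-\Kc\|=o(1)$.

We need a deflation procedure. Suppose $M,\hat M$ are symmetric, $\|M\|_F=O(1)$, $\|\hat M-M\|=o(1)$, and $\zeta>0$ is a constant. Let $\Pi$ project orthogonally away from the vectors kept so far. The power method on $\Pi\hat M^2\Pi$ gives a unit $\theta$ in the range of $\Pi$ with $\|\hat M\theta\|\ge\|\hat M\Pi\|/2$. Keep $\theta$ if $\|\hat M\theta\|>\zeta/3$, and stop otherwise. Each kept vector has $\|M\theta\|\ge\zeta/4$, so at most $16\|M\|_F^2/\zeta^2$ are kept. At the end $\|M\Pi\|\le\zeta$.

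Apply this to $\hat\Gamma-I$, obtaining vectors $(h_j,Q_j)$ for $j\le J$. Then apply it to each matrix $Q_j$ with tolerance $\zeta/\sqrt J$. Let $V\subset\R^p$ be the span of the vectors kept in this second round. Its dimension is bounded in terms of $\zeta$, $K$ and $w_0$.

Let $u\perp V$ be a unit vector. Then $|u^TQ_ju|\le\zeta/\sqrt J$ for all $j$, so $\|\Kc(0,uu^T)\|\le\zeta\|\Kc\|+\zeta$. Hence $\kappa_3(u,u,u)$ and $\kappa_4(u,u,y,y)$ are $O(\zeta)$ for all unit $y$, with constants independent of $\zeta$. By \eqref{eq:pearson}, $\alpha=O(\zeta^{1/6})$, and then $\beta=O(\zeta^{1/6})$ by \eqref{eq:cum}. Polarizing \eqref{eq:cum} gives
\[
\kappa_4(u,u,y,y)/\bar w=2(u^TDy)^2+O(|\alpha|+|\beta|),
\]
so $\|Du\|=O(\zeta^{1/12})$.

Now $I-\Sigma_1=\bar w\mu\mu^T+w_2D+o(1)$ and $I-\Sigma_2=\bar w\mu\mu^T-w_1D+o(1)$. For a small enough constant $\zeta$, it follows that $\|(I-\Sigma_i)u\|\le\eta$ for all unit $u\perp V$. Suppose a unit $v_0$ has $v_0^T(I-\Sigma_i)v_0\ge1-\eta$. Its projection $v_1$ onto $V$ then has $v_1^T(I-\Sigma_i)v_1\ge1-3\eta$, and normalizing $v_1$ preserves this inequality. So a net of the unit sphere of $V$, with small constant mesh, satisfies \eqref{eq:list}.

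\emph{Step 4: decision.} For each $v$ in the list, sort the projections of the fourth batch. Look for an interval $[t-\ell,t+\ell]$ holding at least a fraction $w_0/2$ of them. Empirical and true probabilities of intervals differ uniformly by $o(1)$. If an interval is found, return $(v,t)$, which satisfies the hypothesis of Lemma~\ref{lem:slab}(i). Otherwise return $Q$. In that case \eqref{eq:list} and Lemma~\ref{lem:slab}(ii) force $\Sigma_1,\Sigma_2\succeq\eta I$. Lemma~\ref{lem:slab}(iii) and \eqref{eq:equiv} then give $\ip{Q,D}^2\ge c_1B$ for large $B$.

\emph{Cost.} Applying $\hat\Gamma$ means evaluating one quadratic polynomial at $n_0$ points and forming one weighted sum of the $\phi(\xi_j)$. This takes two matrix products with dimensions $n_0,p,p$. There are $O(\ln p)$ applications, and we halt if this budget is exceeded. Whitening and estimating covariances take $O(1)$ such products. All other work costs $O(p^3)$, and $\omega(2,1,1)\ge3$. \hfill$\square$

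\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

We may take $p=2q$. If $p$ is odd, append an independent standard normal coordinate to each point and treat it as part of the seed.

Let $\tau=\exp(4B/q)-1$. Since $B\le3q$, we have $\tau=O(B/p)$. Choose $s>0$ with $s^2/(4(1+s))=\tau$, and put $\sigma_1^2=1$, $\sigma_2^2=1+s$. For $A\in\R^{q\times q}$ and $\delta>0$, the data matrix is
\[
[\,U,\ Y\,],\qquad Y=UA+\delta W,\qquad U,W\in\R^{n\times q}.
\]
The labels $z\in\{1,2\}^n$ are uniform, and $U$ has standard normal entries. Given $z$, the rows of $W$ are independent of each other and of $U$, and row $i$ has law $\Nc(0,\sigma_{z_i}^2I)$. By affine invariance and \eqref{eq:B}, the distance is $\frac q4\ln(1+\tau)=B$. The parameters of the mixture are polynomials in $(A,\delta)$.

We draw $A$ with independent standard normal entries and let $\delta\downarrow0$. Until the last paragraph, we fix one tree of cost at most $L$. The first lemma describes its behavior in the limit.

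\begin{lemma}\label{lem:cells}
Up to a null set, the space of triples $y=(A,U,W)$ is a countable disjoint union of connected open sets, called cells. Each cell $O$ has a path of the tree and nowhere vanishing analytic functions $h_1,\dots,h_k$ on $O$ with these properties.
\begin{enumerate}
\item[(a)] For small $\delta$, locally uniformly in $y\in O$, the computation follows the path. Each value on it, inputs included, is identically zero or has the form $v_j=\delta^{\nu_j}f_j(y,\delta^{1/d})$. Here $d$ is a positive integer, $d\nu_j$ is an integer, $f_j$ is analytic near $O\times\{0\}$, and $f_j(y,0)=h_j(y)$.
\item[(b)] If all $h_j$ are constant on a nontrivial segment in $O$, then the whole line through it lies in $O$. Along that line, the $h_j$ and all their partial derivatives are polynomials.
\end{enumerate}
\end{lemma}

\begin{proof}
We walk down the tree, starting with the whole space and an empty list. Let $\Rc$ be the real algebra of functions on the current set $O$ generated by the coordinates of $y$ and the functions $|h_j|^{\pm1/2}$. Besides (a), we maintain three invariants:
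\begin{itemize}
\item the Taylor coefficients of each $f_j$ in its last argument lie in $\Rc$;
\item $\Rc$ is closed under partial differentiation;
\item under the hypothesis of (b), the line lies in $O$ and every element of $\Rc$ is a polynomial along it.
\end{itemize}
At a branch, the sign of $v_j$ for small $\delta$ is the sign of $h_j$, which is constant on $O$.

A new value has the form $\delta^\nu f(y,\delta^{1/d})$ with Taylor coefficients in $\Rc$. This is clear for inputs, constants, sums and products. For reciprocals and square roots it follows from the binomial series, after doubling $d$ if necessary. If all coefficients vanish identically, the value is zero. Otherwise let $h\in\Rc$ be the first one that does not. As $h$ is analytic and $O$ is connected, its zero set is null. We append $h$ to the list and continue separately on each component of $O\setminus\{h=0\}$.

The second invariant persists because $\partial|h|^{\pm1/2}=\pm\frac12|h|^{\pm1/2}h^{-1}\partial h$. For the third, the line lies in the old set, and $h$ is a polynomial along it. Since $h$ is a nonzero constant on a segment, it is that constant on the whole line. So the line stays in one component, and the new generators are constant on it.
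\end{proof}

Let $\rho$ be the largest product $n'q'$ with $n'\le n$, $q'\le q$ and $\BR\ip{n',q,q'}\le6L$, or $0$ if there is no such pair. Put
\[
r=\rho\,(1+\ln\min\{n,q\}).
\]
From now on, $\nabla$ is the gradient in $W$.

\begin{lemma}\label{lem:rank}
Let $y_0=(A_0,U_0,W_0)$ lie in a cell, and let $c_1,\dots,c_k\in\R$. Let $N\subset\R^{n\times q}$ be the column space of $\sum_jc_j\nabla^2h_j(y_0)$ plus the span of all $\nabla h_j(y_0)$. Then $\dim N\le r$.
\end{lemma}

\begin{proof}
We first show that the bilinear forms $(U',A')\mapsto\ip{G,U'A'}$, with $G$ running over a spanning set of $N$, have border rank at most $6L$.

Fix a small $\delta$, and replace the identically zero values on the path by the constant $0$. The path is now a program in $(A,U,Y)$ that is analytic near $(A_0,U_0,Y_0)$, where $Y_0=U_0A_0+\delta W_0$. Put $F_\delta=\sum_jc_j\delta^{-\nu_j}v_j$. Reverse differentiation \cite{BS} computes all derivatives of $F_\delta$ in $Y$. It visits only data-dependent nodes, and spends at most two multiplications or divisions on each, apart from linear combinations with constant coefficients. We thus obtain a program with outputs
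\[
\delta^{-\nu_j}v_j\quad(j\le k),\qquad \delta\,\partial F_\delta/\partial Y_{il}\quad(i\le n,\ l\le q).
\]
It consists of functions of $A$ alone, linear combinations, and at most $3L$ further products, quotients and roots.

Write an output as $g_\delta(A,U,W)$ in the coordinates $y$. By Lemma~\ref{lem:cells}(a), $g_\delta$ converges near $y_0$, with all derivatives, to a limit $g$. The limit is $h_j$ for outputs of the first kind, and $\partial(\sum_jc_jh_j)/\partial W_{il}$ for those of the second. So the vectors $\nabla g(y_0)$ span $N$.

Now substitute
\[
A=A_0+A',\qquad U=U_0+U',\qquad Y=Y_0+U'A_0+U_0A' .
\]
For a function $f$ of $(U',A')$, let $f_{00},f_{10},f_{01},f_{11}$ be its Taylor terms of the indicated bidegrees at the origin. Inputs and functions of $A$ alone have $f_{11}=0$. Moreover
\[
(f\tilde f)_{11}=f_{00}\tilde f_{11}+\tilde f_{00}f_{11}+f_{10}\tilde f_{01}+\tilde f_{10}f_{01}.
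\]
For a quotient $v=f/\tilde f$ or a root $v=\sqrt f$, apply this identity to $f=v\tilde f$ or $f=v^2$ and solve for $v_{11}$. Each of the $3L$ operations thus adds at most two products of linear forms. The $(1,1)$ terms of all outputs lie in the span of $6L$ such products.

Under the substitution, $W=(Y-UA)/\delta=W_0-U'A'/\delta$. By the chain rule, $-\delta$ times the $(1,1)$ term of an output equals
\[
\ip{\nabla g_\delta(y_0),U'A'}-\delta\,\partial_U\partial_Ag_\delta(y_0)[U',A'] .
\]
As $\delta\downarrow0$, this tends to $\ip{\nabla g(y_0),U'A'}$. The border rank bound follows.

Next consider all subspaces of $\mathbb C^{n\times q}$ of dimension $\dim N$ whose forms have border rank at most $6L$. They make up a nonempty Zariski closed subset of the Grassmannian. This subset is invariant under $G\mapsto PGP'$ for invertible $P,P'$, because $\ip{PGP',U'A'}=\ip{G,(P^TU')(A'P'^T)}$. By Borel's fixed point theorem, it contains a subspace fixed by all invertible upper triangular $P$ and lower triangular $P'$.

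Such a subspace is spanned by matrix units whose positions form a Young diagram. If $(i,l)$ is in the diagram, so is the whole $i\times l$ corner. Then $\BR\ip{i,q,l}\le6L$, and hence $il\le\rho$. So row $i$ has at most $\rho/i$ positions, and column $l$ has at most $\rho/l$. Summing over rows or over columns gives $\dim N\le r$.
\end{proof}

The next lemma turns this rank bound into a partition of the space of $W$.

\begin{lemma}\label{lem:flats}
For almost every $(A,U)$, a set of full measure in the space of $W$ is measurably partitioned into affine subspaces, called flats, such that:
\begin{enumerate}
\item[(a)] each flat has codimension at most $r$ and lies in a single cell;
\item[(b)] if $W$ has a nondegenerate Gaussian density $f$, then its conditional law given its flat $\Fc(W)$ has density proportional to $f$ with respect to Lebesgue measure on that flat.
\end{enumerate}
\end{lemma}

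\begin{proof}
For almost every $(A,U)$, the slices of the cells cover almost every $W$. Fix such a pair, and let $O'$ be a connected component of one slice. For $c,c'\in\R^k$ put $F=\sum_j(c_jh_j+c'_jh_j^2/2)$, whose Hessian is
\[
H=\sum_j(c_j+c'_jh_j)\nabla^2h_j+\sum_jc'_j\nabla h_j\nabla h_j^T .
\]
Let $r'$ be the largest rank of $H$ over all $W\in O'$ and all $c,c'$. By Lemma~\ref{lem:rank}, $r'\le r$. Fix $c,c'$ for which this rank is attained. By analyticity, $\Omega=\{W\in O':\operatorname{rank}H(W)=r'\}$ is open and has full measure in $O'$. For $W\in\Omega$ let $T(W)=\ker H(W)$, and let $\Pi(W)$ be the orthogonal projection onto it.

\emph{Step 1: $\nabla h_j(W)\perp T(W)$.} Otherwise $\nabla h_j(W)$ is outside the range of the symmetric matrix $H(W)$, so $H+\nabla h_j\nabla h_j^T$ has rank $r'+1$ at $W$. But this matrix is the Hessian at $W$ when $(c_j,c'_j)$ is replaced by $(c_j-h_j(W),c'_j+1)$. This contradicts maximality.

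\emph{Step 2: the kernel directions extend to whole lines.} The map $\nabla F$ has constant rank on $\Omega$. Locally it is therefore a submersion onto a manifold, with connected fibers tangent to $T$. The tangent space of that manifold at $\nabla F(W)$ is the range of $H(W)$, namely $T(W)^\perp$. So $T$ is constant along a local fiber, and the fiber is an open piece of $W+T(W)$. By Step 1, all $h_j$ are constant on it. By Lemma~\ref{lem:cells}(b), all of $W+T(W)$ lies in $O'$, and $\nabla F$ is a polynomial along each line in it through $W$. Being locally constant at $W$, $\nabla F$ is constant on $W+T(W)$.

\emph{Step 3: sliding along the kernel preserves volume.} Fix $v\in\R^{n\times q}$. Let $V(W)=\Pi(W)v$, and let $J$ be the Jacobian matrix of $V$ at $W$. By Step 2, $\nabla F(W+tV(W))=\nabla F(W)$ for all $W\in\Omega$ and $t\in\R$. Differentiating in $W$ gives
\begin{equation}\label{eq:jac}
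H(W+tV(W))\,(I+tJ)=H(W).
\end{equation}
So the range of $H(W+tV(W))$ contains that of $H(W)$, and by maximality the two are equal. Hence $W+T(W)\subset\Omega$, and $T$ is constant on this set. These sets partition $\Omega$, and we take them as the flats. In particular $J$ vanishes on $T(W)$.

Both sides of \eqref{eq:jac} are polynomials in $t$, so the identity extends to complex $t$. Suppose $(I+tJ)u=0$ for a complex number $t$ and a complex vector $u$. Then $H(W)u=0$, so $Ju=0$, so $u=0$. The polynomial $\det(I+tJ)$ therefore has no complex root, and is identically $1$. It follows that $\Psi_v(W)=W+\Pi(W)v$ is a volume preserving diffeomorphism of $\Omega$. It maps each flat to itself and has inverse $\Psi_{-v}$.

Doing this for each of the countably many sets $O'$ proves (a) and defines $\Psi_v$ almost everywhere.

\emph{Step 4: conditional laws.} Let $v$ be standard Gaussian, and let $\gamma_W$ be the density of $\Pi(W)v$ on $T(W)$. It is even and depends only on the flat of $W$. For measurable $\varphi\ge0$, Step 3 gives
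\begin{align*}
\int\!\!\int_{\Fc(W)}\varphi(W,W')\,dW'dW
&=\E_v\int\frac{\varphi(W,\Psi_vW)}{\gamma_W(\Pi(W)v)}\,dW\\
&=\E_v\int\frac{\varphi(\Psi_{-v}W,W)}{\gamma_W(\Pi(W)v)}\,dW
=\int\!\!\int_{\Fc(W)}\varphi(W',W)\,dW'dW .
\end{align*}
Take $\varphi(W,W')=u(W)f(W)f(W')/\int_{\Fc(W)}f$, with $u\ge0$ measurable. This yields
\[
\E u(W)=\E\Big[\int_{\Fc(W)}uf\Big/\int_{\Fc(W)}f\Big].
\]
Since $u$ may be multiplied by any nonnegative function of the flat, (b) follows.
\end{proof}

Finally we bound the information that a flat carries. Let $\psi(x)=\frac12\big(1-\sqrt{1-\exp(-x)}\big)$, a convex decreasing function on $[0,\infty)$.

\begin{lemma}\label{lem:info}
Fix $(A,U)$ as in Lemma~\ref{lem:flats}. Every labeling $\hat z$ that is a function of $\Fc(W)$ has error at least $\psi(2\tau r/n)$.
\end{lemma}

\begin{proof}
Fix $z$, and let $z^i$ be $z$ with label $i$ changed. Let $P_z$ be the law of the flat given $z$. Divide row $j$ of $W$ by $\sigma_{z_j}$ for every $j$. The rescaled matrix is standard Gaussian under $z$. Under $z^i$ it has precision matrix $I+tE_i$, where $E_i$ projects onto row $i$ and $t$ is $s$ or $-s/(1+s)$. Put
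\[
\chi(\theta)=\tfrac12\big(t\theta-\ln(1+t\theta)\big).
\]
This function is convex on $[0,1]$, and $\chi'(1)=t^2/(2(1+t))=2\tau$ for both values of $t$. The divergence between the two laws of $W$ is $q\chi(1)$.

Let $\Pi'$ project orthogonally onto the direction space of the rescaled flat. It does not depend on $i$. By Lemma~\ref{lem:flats}(b), the two conditional laws on this flat are Gaussian, with precision matrices $I$ and $I+t\Pi'E_i\Pi'$ on the range of $\Pi'$. Let $\theta_1,\dots,\theta_q\in[0,1]$ be the eigenvalues of $E_i\Pi'E_i$ on the range of $E_i$. They include all nonzero eigenvalues of $\Pi'E_i\Pi'$. Dropping the nonnegative contribution of the means, the divergence between the conditional laws is at least $\sum_l\chi(\theta_l)$. The chain rule for divergence gives
\[
\KL(P_z\|P_{z^i})\le\E\sum_{l=1}^q\big(\chi(1)-\chi(\theta_l)\big)\le2\tau\,\E\tr\big(E_i(I-\Pi')\big),
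\]
with expectations taken given $z$. Since $\sum_iE_i=I$ and $\tr(I-\Pi')\le r$,
\[
\sum_{i=1}^n\KL(P_z\|P_{z^i})\le2\tau r .
\]
By the Bretagnolle--Huber inequality \cite{BH}, total variation distance is at most $\sqrt{1-\exp(-\KL)}$. Pairing $z$ with $z^i$, we get $\Pr(\hat z_i\ne z_i)\ge\E_z\,\psi(\KL(P_z\|P_{z^i}))$. Jensen's inequality over $i$ and $z$ finishes the proof.
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:cells}(a), for almost every $y$ the output of the tree is eventually constant as $\delta\downarrow0$, and its limit depends only on the cell. For almost every $(A,U)$ this limit is a function of the flat. By Lemma~\ref{lem:info} and bounded convergence, the error of the tree, averaged over $A$, has a limit of at least $\psi(2\tau r/n)$. The number $r$ does not depend on the tree, so bounded convergence over the seed gives the same bound for a randomized algorithm. Its error is at most $e$ for every $(A,\delta)$. Hence $e\ge\psi(2\tau r/n)$, that is,
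\[
\frac{2\tau\rho\,(1+\ln\min\{n,q\})}{n}\ \ge\ \ln\frac1{4e(1-e)}\ >\ 0 .
\]
Since $\tau=O(B/p)$, a pair $(n',q')$ attaining $\rho$ has the required properties. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:point}}

For the lower bound, take $n=1$ in Theorem~\ref{thm:lower}. Use $\BR\ip{1,q,q'}=qq'$, and the fact that $\ln\frac1{4e(1-e)}\asymp\ln\frac1e$ for $e\le1/4$.

For the upper bound, let $k=\lceil2p\ln(1/e)/B\rceil$. Then $k\le p$ and $k=O(p\ln(1/e)/B)$. The algorithm computes for free an affine map after which $m_1=0$ and $\Sigma_1+\Sigma_2+\mu\mu^T=I$. The normalized triples $(\mu,\Sigma_1,\Sigma_2)$ at distance at least $B$ have compact closure. We claim that each triple in the closure has a test with three properties: it is the sign of a quadratic polynomial in at most $k$ linear forms; its two conditional errors sum to less than $e$; and its boundary is null for both components.

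If both covariances are nonsingular, diagonalize them simultaneously. The distance is a sum over coordinates, so some $k$ coordinates carry at least $kB/p$ of it. The likelihood ratio test on these coordinates has total error at most $\exp(-kB/p)<e$.

If instead $v^T\Sigma_iv=0$ for a unit vector $v$, then component $i$ projects along $v$ to a point mass. By the normalization, the other component has no atom at that point. A thin enough slab gives the test. This proves the claim.

By weak convergence, each test still has total error below $e$ on an open ball of triples. Finitely many of these balls cover the closure. The algorithm finds a ball containing its triple and composes the $k$ forms with the affine map, all for free. Evaluating the test then costs $O(kp)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:slab}}

(i) Every Gaussian variable $Z$ satisfies $\Pr(|Z|\le x)=O(x/\sqrt{\E Z^2})$. Take $Z=v^T\xi-t$. Some component gives the event $|Z|\le\ell$ probability at least $w_0/3$, so $\E Z^2=O(\ell^2)$ in that component. By Markov's inequality, it has $|Z|>\sqrt\ell$ with probability $O(\ell)$. In the mixture, $\E Z^2\ge1-o(1)$. So for small $\ell$ the other component has $\E Z^2\ge1/2$, and it has $|Z|\le\sqrt\ell$ with probability $O(\sqrt\ell)$. Choose $\ell$ small.

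(ii) By Chebyshev's inequality, component $i$ gives the event $|Z|\le\ell$ probability at least $3/4$. The proof of (i) then applies with this component.

(iii) Let $\tilde D=\frac12\bar\Sigma^{-1/2}D\bar\Sigma^{-1/2}$. The matrices $I\mp\tilde D$ equal $\bar\Sigma^{-1/2}\Sigma_i\bar\Sigma^{-1/2}$ for $i=1,2$. So the eigenvalues of $\tilde D$ are at distance $\Omega(\eta)$ from $\pm1$. The second term of \eqref{eq:B} is $-\frac14\ln\det(I-\tilde D^2)=O_\eta(\|D\|_F^2)$, and the first is $O(1/\eta)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:pool}}

Write
\[
S_i=(\xi_i^TQ\xi_i-\tr Q)+\sum_{j\in\mathcal G\setminus\{i\}}\varepsilon_i\varepsilon_j\,\xi_i^TQ\xi_j
\]
and condition on the label $z_i$. By \eqref{eq:normal}, the first term has mean $-w_2G+O(1)$ if $z_i=1$, and $w_1G+O(1)$ if $z_i=2$. Its variance is $O(1)$ by the Gaussian Poincar\'e inequality. The random signs make the other terms centered, and uncorrelated with each other and with the first. Each has second moment $\tr(M_{z_i}Q\,\E[\xi\xi^T]\,Q^T)=O(1)$. Chebyshev's inequality gives error $O(g/G^2)$. This bound is trivial when $|G|$ is below a constant.

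To compute the scores, form the signed group sums of the vectors $X_j-\hat m$ and multiply them all by the two factors of $R^TQR$. Then take one inner product per point. The vectors $\xi_i$ are never formed. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exp}}

\emph{Lower bound in (i).} We first show that the cost $L$ is at least $(1/2-e)np$. Let $u=(1,\dots,1)^T/\sqrt p$. Take equal weights, means $\pm\delta\sqrt{2B}\,u$ and common covariance $I-(1-\delta^2)uu^T$. The distance is $B$. After deleting any one coordinate, the covariance is at least $I/p$. So the total variation distance between the two components of the remaining coordinates tends to $0$ with $\delta$.

Consider the event that $j$ is the first coordinate of $X_i$ that the algorithm never reads, and that it gives $X_i$ a specified label. This event does not depend on the value of that entry. Its probabilities under $z_i=1$ and $z_i=2$ thus differ by $o(1)$ as $\delta\downarrow0$. Summing over $j$, point $i$ is mislabeled with probability at least $\frac12\Pr(X_i\text{ is not read in full})-o(1)$. At most $2L/p$ points are read in full, so $e\ge\frac12(1-2L/(np))$, as claimed.

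This settles $b=1$, because $\Phi(a,1)=a+1$ (take $x=a$, $y=0$). For $b<1$ we have $B\le p$ for large $p$, and Theorem~\ref{thm:lower} gives $n'q'\ge p^{a+1-b-o(1)}$. By \eqref{eq:omega} and the monotonicity and continuity of $\omega$, $\BR\ip{n',q,q'}\ge p^{\min\omega(x,1,y)-o(1)}$, with the minimum as in the definition of $\Phi$.

\emph{Upper bound in (i).} Compute the map to exact isotropic position for free. If some $\Sigma_i$ has an eigenvalue at most $\eta$, search a fixed finite net for a unit $v$ with $v^T\Sigma_iv\le4\eta$, also for free. Lemma~\ref{lem:slab} then labels the points at cost $O(np)$.

Otherwise $\|D\|_F^2\ge B/(2C_1)$, provided $B_0\ge2C_1$. Let $(x,y)$ attain the minimum in $\Phi$. Note that $b+y-1=a-x\ge0$. Put $p'=\lceil p^y\rceil$ and $g=\lceil p^{b+y-1}\rceil$. Let $Q$ be obtained from $D$ by keeping its $p'$ longest rows, setting the others to zero, and scaling to Frobenius norm $1$. Then
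\[
\ip{Q,D}^2\ \ge\ \frac{p'}p\|D\|_F^2\ \ge\ \frac{B_0\,g}{4C_1}.
\]
For large $B_0$, Lemma~\ref{lem:pool} gives error at most $e$. Since $\lceil n/g\rceil=O(p^x)$, the cost is $O(np)+p^{\omega(x,1,y)+o(1)}$.

\emph{Proof of (ii).} A clustering algorithm for $n$ points gives an informed algorithm for $n-1$ points at no greater cost, as follows. Simulate one labeled point for free, insert it at a uniformly random position, and run the algorithm. Then name the two clusters so that the simulated point is labeled correctly.

The position is independent of the resulting labeled sample. If the algorithm misclusters a fraction $\epsilon$ of the $n$ points, the expected fraction of wrong labels among the other $n-1$ is therefore $2\epsilon(1-\epsilon)n/(n-1)$. By concavity, the error is at most $2e(1-e)n/(n-1)$. For large $n$ this is below a constant less than $1/2$. The proof of the lower bound in (i) applies to any such constant and any $B_0$.

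\emph{Proof of (iii).} Run Algorithm~\ref{alg}. Since $a>2$, the training points are a fraction $o(1)$ of the sample. Training fails with probability $o(1)$, and the other points are independent of its outcome. If it returns $(v,t)$, their error is at most $e/2$ by Lemma~\ref{lem:slab}(i). If it returns $Q$, their error is $O(g/(c_1B))=O(1/(c_1B_0))$ by Lemma~\ref{lem:pool}, which is at most $e/2$ for large $B_0$. The unknown sign of $\ip{Q,D}$ only permutes the label names. The cost follows from Lemma~\ref{lem:learn}, and from Lemma~\ref{lem:pool} with $p'=p$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ABZ} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem{And} R.~Andrews. On matrix multiplication and polynomial identity testing. In \emph{FOCS}, 2022. arXiv:2208.01078.

\bibitem{BS} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, 22:317--330, 1983.

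\bibitem{BKS} C.~Bekas, E.~Kokiopoulou, and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 57:1214--1229, 2007.

\bibitem{Bini} D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17:87--97, 1980.

\bibitem{BH} J.~Bretagnolle and C.~Huber. Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete}, 47:119--137, 1979.

\bibitem{BV} S.~C. Brubaker and S.~Vempala. Isotropic PCA and affine-invariant clustering. In \emph{FOCS}, 2008.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{DDW} D.~Davis, M.~D\'iaz, and K.~Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.

\bibitem{DKKLT} I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. In \emph{STOC}, 2022.

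\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{EGV} B.~Even, C.~Giraud, and N.~Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

\bibitem{HP} M.~Hardt and E.~Price. Tight bounds for learning a mixture of two Gaussians. In \emph{STOC}, 2015.

\bibitem{HN} P.~Hartman and L.~Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.}, 81:901--920, 1959.

\bibitem{JV} H.~Jia and S.~Vempala. Robustly clustering a mixture of Gaussians. arXiv:1911.11838, 2019.

\bibitem{KMV} A.~T. Kalai, A.~Moitra, and G.~Valiant. Efficiently learning mixtures of two Gaussians. In \emph{STOC}, 2010.

\bibitem{KJS} D.~Kushnir, S.~Jalali, and I.~Saniee. Linear time clustering for high dimensional mixtures of Gaussian clouds. arXiv:1712.07242, 2017.

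\bibitem{LM} J.~M. Landsberg and M.~Micha{\l}ek. On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry. \emph{SIAM J. Appl. Algebra Geom.}, 1:2--19, 2017.

\bibitem{Lic} T.~Lickteig. On semialgebraic decision complexity. Technical report, International Computer Science Institute, Berkeley, 1990.

\bibitem{LR} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23:171--185, 1983.

\bibitem{OAI1} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.

\bibitem{OAI2} OpenAI. The matrix multiplication exponent is nine fourths. Preprint, November 2026.

\bibitem{Pea} K.~Pearson. Contributions to the mathematical theory of evolution. \emph{Phil. Trans. R. Soc. Lond. A}, 185:71--110, 1894.

\bibitem{Rud} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164:60--72, 1999.

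\bibitem{Str} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 264:184--202, 1973.

\bibitem{Uzn} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem{Val} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 62(2), 2015.

\bibitem{tight} The exponents for rectangular matrix multiplication are also tight. Preprint, 2026, as cited in arXiv:2612.07975.

\bibitem{RP} Ultrahigh-dimensional quadratic discriminant analysis using random projections. arXiv:2505.23324, 2025.

\end{thebibliography}
\end{document}
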